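\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{The worst-case photon limit in the assembly of diffraction data\\ from finitely many scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, up to a constant factor, how many photons of each diffraction pattern must be used jointly to assemble a three dimensional intensity from unlimited patterns of unknown, uniformly random orientation. The object consists of $M$ point or spherical Gaussian scatterers with arbitrary positions and contrasts, and the Ewald sphere may be flat or curved. For relative accuracy $\eps$ between $1/M$ and a small constant, the worst case requires photon correlations of order $\log M/(\eps\log(1/\eps))$, and this order suffices for every such object. When the scatterers lie on a cubic grid the dependence on $M$ disappears: correlations of $200$ photons determine the intensity exactly, up to rotation and reflection.
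\end{abstract}

\maketitle

When a signal is observed through sections whose positions are unknown, averaging alone cannot recover it. The only record of how its parts fit together is that certain photons arrived in the same exposure. It is then natural to ask how many photons have to share an exposure, however many exposures are available.

The question arises in x-ray free electron laser experiments on single molecules \cite{Neutze}, where each pattern samples the 3D intensity on a randomly oriented Ewald sphere. Elser \cite{Elser} named the problem \textit{crypto-tomography}. From a heuristic criterion, applied to a random signal with one unknown angle, he concluded that the necessary number of photons is logarithmic in the number of resolution elements. We prove a logarithmic law in the 3D geometry, with no statistical or genericity assumption on the elements. It is a law for the worst case at fixed accuracy, and we find its dependence on the accuracy as well.

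An \textit{object} is a finite collection of elements with complex contrasts $\Psi_m$, positions $r_m\in\RR^3$ and widths $b_m\ge0$. Its intensity is
\begin{equation}\label{signal}
W(q)=\Big|\sum_{m=1}^M\Psi_m\,e^{iq\cdot r_m-b_m q\cdot q}\Big|^2 .
\end{equation}
This includes atomic models with Gaussian form factors and isotropic temperature factors. The detector is a nonempty open subset $\Omega$ of the surface
\begin{equation}\label{ewald}
2q_3+\eta\,q\cdot q=0 ,
\end{equation}
where $\eta\ge0$ is the curvature. A pattern is a Poisson process on $\Omega$ with intensity $W(gq)\,\tau(dq)$. Here $g$ is uniform on $SO(3)$, and $\tau$ is a known finite measure with positive density.

The $j$-tuples of photons belonging to a common pattern have density
\begin{equation}\label{corr}
C_j(q_1,\dots,q_j)=\int_{SO(3)}W(gq_1)\cdots W(gq_j)\,dg
\end{equation}
relative to $\tau^j$. These are Kam's correlations \cite{Kam}. Unlimited data determine all of them at any positive flux, so the resource to be counted is the number of photons used jointly. We call two objects \textit{$k$-equivalent} if their $C_j$ agree on $\Omega^j$ for all $j\le k$. Errors are measured in a norm
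\begin{equation}\label{norm}
\|W\|^2=\int W(q)^2\,w(|q|)\,d^3q ,
\end{equation}
where $w\ge0$ is any nonzero integrable weight, for instance a resolution cutoff.

Huldt \textit{et al.}\ \cite{Huldt} required that patterns be classified pairwise, which takes of order $\sqrt N$ photons on $N$ pixels. A logarithmic threshold like Elser's was proved by Romanov \textit{et al.}\ \cite{Romanov} for the sample complexity of aligning a random cyclic signal in Gaussian noise. For uniqueness, typical objects appear to be far easier. Three-photon correlations suffice in numerical reconstructions \cite{Ardenne}, and two or three moments determine generic objects in related models of electron microscopy \cite{Bendory,Balanov}. These results leave out exceptional objects, and exceptions do occur. For real signals on a circle, the order needed for exact recovery can grow linearly with the bandwidth \cite{Grunbaum,Bandeira}. Bounds valid without exception are known for unweighted point sets in the plane \cite{Alon,Pebody}, where there are neither variable contrasts nor tomographic sections.

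Our first two results are expressed through the function
\begin{equation}\label{kappa}
\kappa(M,\eps)=\frac1\eps\left(1+\frac{\log M}{\log(1/\eps)}\right),\qquad 0<\eps<1 .
\end{equation}

\stmt{Theorem 1}\textit{Let $W,W'$ be the intensities of $k$-equivalent objects, and fix a norm (\ref{norm}).}

\textit{(a) If the first object has at most $M$ elements and $k\ge48\,\kappa(M,\eps)$, then}
\begin{equation}\label{close}
\min_{g\in O(3)}\|W-W'\circ g\|\le\eps\|W\| .
\end{equation}

\textit{(b) Whatever the numbers of elements, if $L\ge1$ and $k\ge200\,\kappa(L,\eps)$, then (\ref{close}) holds for the projections of $W,W'$ onto spherical harmonics of degree at most $L$.}

\stmt{Theorem 2}\textit{Let $1/M\le\eps\le1/16000$. There are an integer $k\ge10^{-5}\kappa(M,\eps)$ and two objects, each of at most $M$ point elements with positive contrasts, that are $k$-equivalent for every detector and violate (\ref{close}). Their diameters are $O(M^2)$, and the weight $w$ is the squared Fourier transform of a ball of radius $1/4$.}

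\textit{Suppose also that the expected count per pattern is at most $k/20$, for both objects in every orientation. Then any test between them that uses at most $3^k$ patterns errs with probability at least $1/4$ on one of them.}

\medskip
Thus $\kappa(M,\eps)$ is the worst-case photon number up to a constant factor. It runs from $\log M$ at fixed accuracy to $M$ at accuracy $1/M$. We have not optimized the constants. For real contrasts $W$ is even, so $g$ in (\ref{close}) may be taken to be a proper rotation.

The objects in Theorem 2 are built on a rotation axis of high order. On a cubic grid the answer is quite different.

\stmt{Theorem 3}\textit{If the elements of an object lie on $\ZZ^3$, with any contrasts and widths, then every $200$-equivalent object has intensity $W\circ g$ for some $g\in O(3)$.}

\medskip
We begin the proofs by removing the detector from the problem. Expanding (\ref{signal}) gives
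\begin{equation}
W(q)=\sum_{s=(x,b)}a(s)\,e^{iq\cdot x-b\,q\cdot q},
\end{equation}
where the Patterson function $a$ is supported on at most $M^2$ \textit{sites} $s$. We write $gs=(gx,b)$ and $\bar s=(-x,b)$. Then $a(\bar s)=\overline{a(s)}$, and $W\circ g$ has Patterson function $a\circ g$. For a tuple of sites define the \textit{deck}
\begin{equation}
D(s_1,\dots,s_j)=\sum a(s_1')\cdots a(s_j'),
\end{equation}
the sum being over the distinct tuples $(s_1',\dots,s_j')$ in its $O(3)$ orbit. Quantities belonging to the second object are written $a'$, $D'$, and so on.

\stmt{Lemma 1}\textit{The decks of $k$-equivalent objects agree on tuples of length at most $k$.}

\medskip
The difference $C_j-C_j'$ extends to an entire function on $(\CC^3)^j$. It is invariant under $SO(3)$, and hence under $SO(3,\CC)$. The complex solutions of (\ref{ewald}) form a connected smooth surface, the complexification of the real one. The difference vanishes on $\Omega^j$, so it vanishes whenever all its arguments lie on this complex surface.

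Let $e=(1,0,0)$ and $\nu=(0,i,1)$, so that $\nu\cdot\nu=\nu\cdot e=0$. The parabola
\begin{equation}
q(t)=te-\tfrac12\eta t^2\nu
\end{equation}
satisfies (\ref{ewald}). For each $z\ne0$ there is a complex rotation that fixes $e$, multiplies $\nu$ by $z$, and divides $\bar\nu$ by $z$. Letting $z\to0$ shows that $C_j=C_j'$ at $(t_1e,\dots,t_je)$. For real $t_i$ the value of $C_j$ there is
\begin{equation}\label{ray}
\sum_{\text{orbits}}D(s_1,\dots,s_j)\,e^{-\beta}\sinc\varrho ,
\end{equation}
with $\beta=\sum b_it_i^2$ and $\varrho=|\sum t_ix_i|$.

An orbit is determined by the $b_i$ and the Gram matrix of the $x_i$. So for generic $t$, the finitely many orbits that occur for either object have distinct pairs $(\beta,\varrho)$. Now replace $t$ by $ut$. The functions $e^{-\beta u^2}\sinc(\varrho u)$ are linearly independent. Indeed, in a linear relation the terms with the smallest $\beta$ would give a combination of $u$ and sines of distinct frequencies that tends to zero as $u\to\infty$, and such a combination is trivial. The coefficients in (\ref{ray}) therefore agree, which proves Lemma 1.

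The next step concerns two measures with the same low moments. In $d$ dimensions, polynomial approximation shows that agreement to order $p$ brings them within a distance of order $d/p$ \cite{Newman}. Our measures will live in a space of very high dimension. The following lemma replaces that dimension by one defined through the number of independent polynomials.

\stmt{Lemma 2}\textit{Let $\mu,\mu'$ be nonzero finite positive measures of compact support in a Euclidean space, with $\mu$ supported in the unit ball. Suppose they give equal integrals to all polynomials of degree at most $4p$, where $p\ge1$. Let $H(j)$ be the dimension in $L^2(\mu)$ of the polynomials of degree at most $j$, and let $d$ be the largest integer with $\binom{p+d}{d}\le H(p)$. Then the least distance $\Delta$ between the two supports satisfies}
\begin{equation}\label{lemma2}
\Delta\le 2(d+2)/p .
\end{equation}

We first bound the growth of $H$, which is the Hilbert function of the homogeneous coordinate ring of the support of $\mu$. There is a unique expansion
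\[
H(p)=\sum_{i=i_0}^p\binom{i+d_i}{d_i},\qquad d=d_p\ge\dots\ge d_{i_0}\ge0,
\]
with $i_0\ge1$. Macaulay's theorem \cite{Macaulay}, applied $p$ times, states that
\[
H(2p)\le\sum_{i=i_0}^p\binom{p+i+d_i}{d_i}.
\]
The indices with $d_i=d$ form an interval ending at $p$, so at least half of them have $i\ge p/2$. For these, $\binom{2p+d}{d}\le4^d\binom{i+d}{d}$. The terms with $d_i=d$ therefore contribute at most $2\cdot4^dH(p)$. The others, if any, contribute at most
\[
\sum_{l=0}^{2p}\binom{l+d-1}{d-1}=\binom{2p+d}{d}\le2^dH(p).
\]
Together,
\begin{equation}\label{doubling}
H(2p)\le3\cdot4^d\,H(p).
\end{equation}

We use (\ref{doubling}) to build a gradual cutoff in degree, in the manner of a F\o lner argument. Let $V_j\subset L^2(\mu)$ be the polynomials of degree at most $j$. Let $P_j$ be the orthogonal projection on $V_j\ominus V_{j-1}$, and $h_j$ its rank. Equality of moments gives an isometry $U:V_{2p}\to L^2(\mu')$ that sends each polynomial to itself. Put
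\[
B=\sum_{j=0}^{2p}c_jP_j,\qquad c_j=e^{-\alpha j}-e^{-2\alpha p},
\]
where $e^{\alpha p}=2^{d+2}$, and let $T=UB$.

Let $X_i$ and $X_i'$ be multiplication by the $i$th coordinate in $L^2(\mu)$ and $L^2(\mu')$. The range of $B$ lies in $V_{2p-1}$, so $X_i'T-TX_i=U[X_i,B]$. If $T$ has integral kernel $T(y',y)$, the left side has kernel $(y_i'-y_i)T(y',y)$. In Hilbert--Schmidt norms this gives
\begin{equation}\label{hs}
\Delta^2\|B\|_2^2\le\sum_i\|[X_i,B]\|_2^2 .
\end{equation}

Each $X_i$ is self-adjoint and maps $V_j$ into $V_{j+1}$, so it is block tridiagonal. Also $\sum_i\|X_iP_j\|_2^2\le h_j$, because $\mu$ is supported in the unit ball. With $S=\sum_{j\le2p}e^{-2\alpha j}h_j$, the right side of (\ref{hs}) is thus at most
\[
2\sum_{j<2p}(c_j-c_{j+1})^2h_j\le2\alpha^2S .
\]
On the other hand $S\ge e^{-2\alpha p}H(p)$, so (\ref{doubling}) gives $e^{-4\alpha p}H(2p)\le3S/16$. By the triangle inequality,
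\[
\|B\|_2\ge\sqrt S-e^{-2\alpha p}\sqrt{H(2p)}\ge\tfrac12\sqrt S .
\]
Hence $\Delta\le2\sqrt2\,\alpha$. Since $2\sqrt2\log2<2$, this proves Lemma 2.

To obtain Theorem 1(a) we spend a few photons on fixing a frame, a device familiar from the reconstruction of point sets \cite{Alon,Pebody}. If $W=0$ then Lemma 1 gives $W'=0$, so we may assume $\|W\|=1$. Let $E\subset\RR^3$ be the span of the positions of the sites of $a$. Choose sites $s_1,\dots,s_r$ of $a$ whose positions form a basis of $E$.

The number $r\le3$ can be read from the deck. It is the greatest length of a tuple with independent positions for which $D(s_1,\dots,s_r,\bar s_1,\dots,\bar s_r)>0$. By Lemma 1, after an orthogonal transformation of the second object, $s_1,\dots,s_r$ are also sites of $a'$, and the positions of the sites of $a'$ also span $E$. For every tuple $(v_1,\dots,v_j)$ of sites whose positions span $E$,
\begin{equation}\label{framed}
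D(v_1,\dots,v_j)=\sum_{g\in O(E)}a(gv_1)\cdots a(gv_j),
\end{equation}
and likewise for $a'$. Here $O(E)$ acts trivially on $E^\perp$.

Now define a measure on intensities,
\begin{equation}
\mu=\sum_{g\in O(E)}|a(gs_1)\cdots a(gs_r)|^2\,\delta_{W\circ g},
\end{equation}
and define $\mu'$ in the same way. Both are finitely supported, so they lie in a finite dimensional space with the norm (\ref{norm}). A polynomial of degree $j$ in $W\circ g$ is a polynomial of degree at most $j$ in the values of $a\circ g$. By (\ref{framed}) and Lemma 1, the moments of $\mu$ and $\mu'$ agree to order $k-6$. An element of $O(E)$ is determined by the images of $s_1,\dots,s_r$. So $\mu$ has at most $M^6$ atoms, and $H(p)\le M^6$ for all $p$.

Take
\begin{equation}\label{choice}
d_1=\left\lceil\frac{6\log M}{\log(1/\eps)}\right\rceil,\qquad
p=\left\lceil\frac{2(d_1+2)}{\eps}\right\rceil .
\end{equation}
Then $4p+6\le48\,\kappa(M,\eps)$, and
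\[
\binom{p+d_1+1}{d_1+1}\ge\Big(\frac{p}{d_1+1}\Big)^{d_1+1}>\eps^{-d_1}\ge M^6 .
\]
Lemma 2 applies with $d\le d_1$ and gives $\Delta\le\eps$. Since the norm is invariant under $O(3)$, this is (\ref{close}).

For part (b), let $W_L$ be the projection of $W$, and let $\mu$ be the distribution of $W_L\circ g$ for uniform $g\in O(3)$. The deck determines the $O(3)$ average of $W(gq_1)\cdots W(gq_j)$ for all $q_i\in\RR^3$. So the moments of $\mu$ and $\mu'$ agree to order $k$. In particular $\|W_L\|=\|W_L'\|$, and we may assume this norm is $1$.

On each component of $O(3)$, a polynomial of degree $p$ in $W_L\circ g$ is a combination of Wigner functions of degree at most $pL$. Hence
\[
H(p)\le2\sum_{l\le pL}(2l+1)^2\le20\,p^3L^3 .
\]
Take $d_1=21+\lceil3\log L/\log(1/\eps)\rceil$, with $p$ related to $d_1$ as in (\ref{choice}). Then $4p\le200\,\kappa(L,\eps)$. Since $2^{d_1-3}>20d_1^3$,
\[
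\binom{p+d_1}{d_1}\ge\Big(\frac p{d_1}\Big)^3\Big(\frac2\eps\Big)^{d_1-3}>20\,p^3L^3 .
\]
Lemma 2 again gives $\Delta\le\eps$, completing the proof of Theorem 1.

We turn to Theorem 2. On a circle, the phases of Fourier modes are invisible to low correlations when their frequencies satisfy no short integer relation \cite{Grunbaum,Bandeira}. We hide about $\log M/\log(1/\eps)$ phases in this way, one on each of a stack of rings. Set
\[
J=\left\lfloor\frac1{16000\,\eps}\right\rfloor,\quad
d=\left\lfloor\frac{\log M}{\log(1/\eps)}\right\rfloor,\quad k=Jd .
\]
Then $J,d\ge1$ and $k\ge10^{-5}\kappa(M,\eps)$. Choose a prime $n$ with $(17J)^d<n\le(34J)^d$, and put $N=nd$. Note that $N+1\le(68J)^d\le M$.

There are at most $2^d\binom{2k+d}{d}\le(17J)^d$ vectors $f\in\ZZ^d$ with $0<|f|_1\le2k$. Each is nonzero modulo $n$, and so is orthogonal modulo $n$ to a fraction $1/n$ of all vectors. We can therefore fix $u\in\ZZ^d$ such that
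\begin{equation}\label{norelation}
f\cdot u\not\equiv0\pmod n\quad\text{if }0<|f|_1\le2k .
\end{equation}

Let $A\ge1$ be a large absolute constant and $\rho=An^2$. For $1\le i\le d$ and $t\in\ZZ/n\ZZ$, place a point element at
\[
x_{it}=\Big(\rho\cos\frac{2\pi t}n,\ \rho\sin\frac{2\pi t}n,\ 10\rho+2^iA\Big)
\]
with contrast
\begin{equation}
Z^\phi_{it}=2+\cos(2\pi u_it/n+\phi_i).
\end{equation}
Add one element of contrast $\sqrt N$ at the origin, and call the intensity $W_\phi$. Since $2^d\le n$, all elements are within $12\rho=O(M^2)$ of the origin.

For $j\le k$, the correlation $C_j$ of $W_\phi$ is a trigonometric polynomial in $\phi$ with frequencies $|f|_1\le2k$. It is unchanged by $\phi\mapsto\phi+2\pi u/n$, which merely rotates the object. By (\ref{norelation}) it is constant in $\phi$. All these objects are thus $k$-equivalent.

Give the torus of phases the metric
\[
\operatorname{dist}(\phi,\psi)^2=\frac1d\sum_{l=1}^d|e^{i\phi_l}-e^{i\psi_l}|^2 .
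\]
A ball of radius $\delta$ lies in the image of a Euclidean ball of radius $\pi\delta\sqrt d/2$, and so occupies at most a fraction $(2\delta)^d$ of the torus. For $\delta=1/(70J)$ we have $n(2\delta)^d<1$. Fix $\phi$ at distance at least $\delta$ from all $n$ integer multiples $\psi$ of $2\pi u/n$. For each such $\psi$,
\begin{equation}\label{far}
\sum_{i,t}(Z^\phi_{it}-Z^\psi_{it})^2=\frac N2\operatorname{dist}(\phi,\psi)^2\ge\frac{N\delta^2}2 .
\end{equation}
Our two intensities are $W_\phi$ and $W_0$. It remains to show that no orthogonal transformation brings them close.

Their Patterson functions have the same support. The \textit{outer} sites $\pm x_{it}$ have weights $\sqrt N Z_{it}$ and length at least $10\rho$. The \textit{inner} sites $x_{it}-x_{i't'}$ have length at most $3\rho$. Distinct chord lengths $2\rho\sin(\pi l/n)$ of a ring differ by at least $8\rho/n^2=8A$. Since $n$ is odd, the chord vectors of a given nonzero length point in $2n$ equally spaced directions, each arising once, and they too differ by at least $8A$. It follows that all sites are at least $A$ apart.

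By Parseval's identity, the norm in Theorem 2 is the $L^2$ norm of the Patterson function with each site spread uniformly over a ball of radius $1/4$. We scale it so that $\|W\|^2=\sum a(s)^2$ when the balls are disjoint. The nonzero differences $2^i-2^{i'}$ are distinct. Each ordered pair $i\ne i'$ therefore has its own plane, which holds fewer than $n^2$ sites of weight at most $9$ and one of weight at most $9n$. The central plane holds fewer than $n^2$ sites of weight at most $9d$, and the origin, of weight at most $10N$. Including the outer sites,
\begin{equation}\label{size}
\|W_\phi\|^2\le400N^2 .
\end{equation}

Fix $g\in O(3)$. Call $x=x_{it}$ \textit{matched} if $|x-gy|\le1/4$ for some site $y$. Comparing lengths shows that $y=\pm x_{it'}$ with the same $i$. The ball at $x$ overlaps at most one transformed ball. If $x$ is matched, the overlap is more than a quarter of its volume. If not, more than a quarter is uncovered. Since all ring contrasts are at least $1$,
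\begin{equation}\label{match}
\|W_\phi-W_0\circ g^{-1}\|^2\ge NQ/4 ,
\end{equation}
where
\[
Q=\#\{\text{unmatched }x\}+\sum_{\text{matched }x}(Z_x^\phi-Z_y^0)^2 .
\]

We claim that $Q\ge N\delta^2/8$. This is clear unless some ring has at least half of its sites matched. In that case, as $n>17$, we can choose three matched sites on it with mutual angular separations at least $\pi/8$. Their partners are within $3\rho$ of each other, so they lie on a single ring. The mutual distances of the partners agree with those of the three sites to within $1/2$, and hence exactly. Some $\sigma$, a dihedral symmetry of the rings possibly composed with inversion, therefore carries the three partners to the three sites.

These three sites have length at most $12\rho$ and determinant at least an absolute multiple of $\rho^3$. Every outer site is thus a linear combination of them with absolutely bounded coefficients. The map $g\sigma^{-1}$ moves each of the three by at most $1/4$, so it moves every outer site by at most a constant independent of $A$. We choose $A$ to exceed this constant by $1$. Then \textit{every} matched pair satisfies $x=\sigma y$.

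It follows that $Z_y^0=Z_x^\psi$ for a single multiple $\psi$ of $2\pi u/n$. Each unmatched site contributes $1\ge(Z_x^\phi-Z_x^\psi)^2/4$ to $Q$, and the claim follows from (\ref{far}). By (\ref{size}) and (\ref{match}), the relative error is at least $\delta/114>1/(8000J)>\eps$.

For the last assertion of Theorem 2, let $\lambda(g)=\int W(gq)\,\tau(dq)$, so that $\lambda(g)\le k/20$. Patterns with exactly $j$ photons have density
\[
\frac1{j!}\int e^{-\lambda(g)}\,W(gq_1)\cdots W(gq_j)\,dg .
\]
Expand the exponential and collect, over all $j$, the terms of total degree $l$ in $W$. They depend only on $C_l$, and their total absolute mass is at most $(k/10)^l/l!$. The terms with $l\le k$ are the same for both objects. The total variation distance between the two pattern distributions is therefore at most
\[
\sum_{l>k}(e/10)^l\le\tfrac12\,3^{-k}.
\]
For $3^k$ patterns it is at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. This completes the proof of Theorem 2.

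The proof of Theorem 3 also rests on the growth of spaces of polynomials, now measured by von Neumann dimension. We use a known case of the Atiyah conjecture. Let $\Lambda$ be a countable group of invertible $3\times3$ matrices over the $2$-adic integers, all congruent to the identity modulo $4$. Then a closed translation invariant subspace of $\ell^2(\Lambda)^l$ that is generated by finitely many finitely supported functions has \textit{integer} von Neumann dimension. Farkas and Linnell \cite{Farkas} proved this for algebraic coefficients, and Jaikin-Zapirain \cite{Jaikin} extended it to complex ones. We also use that $\ell^2(\Lambda)^l$ has dimension $l$, and that the dimension increases strictly with the subspace.

Choose $E$ and $s_1,\dots,s_r$ as before, and align the second object in the same way. If $s$ is a site of $a'$, Lemma 1, applied to $(s_1,\dots,s_r,s)$ together with the barred sites, shows that this tuple is congruent to a tuple of sites of $a$. The position of $s$ thus has integer inner products with an integer basis of $E$, and is rational. For tuples with rational positions, only the group $\Gamma$ of rational matrices in $O(E)$ contributes to (\ref{framed}), for either object.

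A sum of three squares is divisible by $4$ only if all are even, so a rational orthogonal matrix has odd denominators. Reducing modulo $8$ shows that each row and column has one odd entry, and that its two even entries are congruent modulo $4$. All six even entries are then congruent modulo $4$. There are thus at most $6\cdot2^3\cdot2=96$ reductions modulo $4$. The kernel $\Lambda\subset\Gamma$ of this reduction has index at most $96$.

For each $s=(x,b)$ with rational $x\in E$, define a function $f_s$ on two disjoint copies of $\Gamma$. It equals $a(gs)$ on the first copy and $a'(gs)$ on the second. Let $Y_j\subset\ell^2(\Gamma\sqcup\Gamma)$ be the closed span of the products of at most $j+3$ functions $f_s$ whose positions span $E$. These products are finitely supported, and the nonzero ones form finitely many orbits under right translation by $\Lambda$. So the dimension of $Y_j$ is an integer between $1$ and $192$. Consequently $Y_j=Y_{j+1}$ for some $j\le191$. This $Y_j$ is invariant under multiplication by every $f_s$.

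Suppose $W'$ is not of the form $W\circ g$. Then no joint level set of the functions $f_s$ meets both copies of $\Gamma$. Each $f_s$ takes finitely many values, so the indicators of its level sets are polynomials in $f_s$. Taking products, sums and bounded pointwise limits, we find that $Y_j$ is invariant under restriction to the first copy. In particular it contains the restriction $F_1$ of $F=f_{s_1}\cdots f_{s_r}$, and $F_1\ne0$.

Let $\tilde F$ be $F$ with its sign reversed on the second copy. By (\ref{framed}), the inner product of a generator of $Y_j$ with $\tilde F$ is a value of $D-D'$ on a tuple of length at most $j+6\le197$. It vanishes by Lemma 1. Hence $\|F_1\|^2=\langle F_1,\tilde F\rangle=0$, a contradiction. This proves Theorem 3.

Theorems 1 and 3 concern exact correlations, in keeping with the unlimited data of Ref.~\cite{Elser}. They give no bound on the number of patterns, and we have not proved them for arbitrary continuous densities, since Lemma 1 uses both analytic continuation and the finiteness of the object. The obstruction in Theorem 2 survives small perturbations. Rounding the two ring objects to a sufficiently fine grid changes their intensities and pattern distributions arbitrarily little. Correlations of $200$ photons then distinguish them in principle, but at the flux of Theorem 2 an experiment would still need of order $3^k$ patterns to do so.

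\end{document}
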